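# On the Efficiency of the Exchange Algorithm for Typical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exchange algorithm imitates a Metropolis–Hastings chain whose acceptance ratio cannot be computed. Known bounds on the resulting loss of efficiency require the sampling distributions at different parameters to overlap. We ask how large the loss can be when the model is arbitrary but the data are typical, and show that it is at most quadratic. Fix any dominated model, proper prior and proposal. With prior predictive probability $1-\delta$, a stationary run of $2n^2/\delta$ exchange steps has mean absolute error at most a universal constant times the root mean square error of $n$ Metropolis–Hastings steps, or of $n$ independent draws if that is larger. Moreover, for almost every data set, geometric ergodicity of the Metropolis–Hastings chain implies a central limit theorem for all bounded functions of the exchange chain. The asymptotic variance is controlled by the conductance of the Metropolis–Hastings chain. For random-walk proposals, posterior means are covered as soon as the prior has a finite variance. Examples show that the exponent two, the constant in the variance bound and the moment condition are optimal.

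## 1. Introduction

Many statistical models are specified only up to a normalizing function:
$$p_\theta(x)=\tilde p_\theta(x)/Z(\theta),$$
where $\tilde p_\theta$ can be evaluated and $Z$ cannot. Ising models and exponential random graph models are the standard cases. Both are exponential families, but other models have much less structure.

**Example 1 (Strauss process with unknown range).** Let $x$ be a point pattern with $n(x)$ points, of which $s_R(x)$ pairs lie within distance $R$. For $\theta=(\beta,\gamma,R)$ with $\beta,R>0$ and $0<\gamma<1$, put $\tilde p_\theta(x)=\beta^{n(x)}\gamma^{s_R(x)}$. Here $Z$ is intractable and the likelihood is discontinuous in $R$.

The Metropolis–Hastings (MH) ratio for the posterior of such a model contains $Z(\theta)/Z(\theta')$. The exchange algorithm of Murray, Ghahramani and MacKay [12] estimates this factor from one synthetic data set $w\sim p_{\theta'}$, and still leaves the posterior invariant.

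Wang [17] studied which properties of the ideal MH chain pass to the exchange chain. His positive results rest on the fact that the exchange chain moves from $\theta$ to $\theta'$ at least
$$\rho(\theta,\theta')=1-\|p_\theta-p_{\theta'}\|_{\rm TV}$$
times as often as the MH chain. Under lower bounds on this *overlap*, he obtains geometric ergodicity and hence a central limit theorem (CLT). He also shows that geometric ergodicity can be lost without them.

The overlap does not involve the observed data. Yet $x$ and $w$ are objects of the same kind. If $p_\theta$ and $p_{\theta'}$ barely overlap, then a typical $x$ already tells $\theta$ from $\theta'$, and the MH chain would reject the move as well. This suggests a question: *for an arbitrary model and typical data, how much slower than the MH chain can the exchange chain be?*

Our contributions are the following.

- We introduce a quantity $K(x)$, the stationary MH flow weighted by $1/\rho$, and show that its prior predictive mean is at most $2$ for every model (Lemma 1).
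- We prove that order $K(x)n^2$ exchange steps do the work of $n$ MH steps, both for ergodic averages and in total variation (Theorems 3 and 4). No ergodicity assumption is needed.
- We prove that if the MH chain has conductance $\Phi>0$, then every bounded function of the exchange chain satisfies a CLT, with asymptotic variance at most $K(x)\|f-\pi f\|_\infty^2/\Phi^2$ (Theorem 5). Theorem 6 treats functions of polynomial growth.
- We show by examples that these results are sharp. We then apply them to discrete models, to log-concave posteriors, and to the counterexample of [17].

Section 2 collects definitions and known results. Section 3 contains the theorems, examples and applications, and Section 4 concludes.

Here is how the argument relates to the pseudo-marginal literature. Finite asymptotic variance is obtained there from moment assumptions on the noise [5, 6, 15]. Andrieu, Lee, Power and Wang [3] convert tail bounds on the slowdown of one chain relative to another into weak Poincaré inequalities. In those works the moment or tail bound is a hypothesis to be checked model by model. Our point is that for the exchange algorithm a first-moment bound is automatic.

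The closest precedent we know for Lemma 1 is due to Lee and Łatuszyński [10, Proposition 3]. They use properness of the prior to bound the mean cost of an approximate Bayesian computation (ABC) kernel by the reciprocal of the prior predictive probability of matching the data. Combining an $L^1$ isoperimetric inequality with Hölder's inequality, as in Theorem 5, is a familiar device for random conductance models [1].

## 2. Preliminaries

### 2.1. The Exchange Algorithm

Let $\Theta$ and $\mathcal X$ be standard Borel spaces. Let $p_\theta(x)$ be jointly measurable probability densities with respect to a $\sigma$-finite measure $\mu$, and let the prior $\Pi$ be a probability measure. Put $m(x)=\int p_\theta(x)\Pi(d\theta)$. When $0<m(x)<\infty$, the posterior is $\pi(d\theta)=p_\theta(x)\Pi(d\theta)/m(x)$.

Let $q$ be a proposal kernel. It does not depend on $x$ unless we say so. Following Tierney [16], choose a symmetric $\sigma$-finite measure $\lambda$ on $\Theta^2$ such that
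$$\Pi(d\theta)q(\theta,d\theta')=a(\theta,\theta')\lambda(d\theta,d\theta'),$$
and put $a^*(\theta,\theta')=a(\theta',\theta)$. The sum of the left side and its transpose is always a possible choice of $\lambda$. When densities exist, $a$ is the prior density times the proposal density.

**Algorithm 1 (one exchange step from $\theta$).**

1. Draw $\theta'\sim q(\theta,\cdot)$, then $w\sim p_{\theta'}$.
2. Move to $\theta'$ with probability
$$\min\left\{1,\ \frac{a^*(\theta,\theta')\,p_{\theta'}(x)}{a(\theta,\theta')\,p_\theta(x)}\cdot\frac{p_\theta(w)}{p_{\theta'}(w)}\right\}.$$

The normalizing functions cancel. Deleting the last fraction gives the MH algorithm.

The exchange chain is dominated by the MH chain in Peskun's order, so its asymptotic variances are at least as large [2, 13, 17]. In the other direction, Nicholls, Fox and Muir Watt [13] give a minorization condition. Wang proves inheritance of geometric ergodicity when $\rho$ is bounded below [17, Theorem 5]. For random walks he proves it under tail conditions on $\pi$ and uniform continuity of $\theta\mapsto p_\theta$ in total variation [17, Theorem 6]. His CLT [17, Theorem 7] assumes that the exchange chain is itself geometrically ergodic. Yuan and Wang [18] extend the pointwise comparison to other auxiliary-variable methods. Their spectral gap bound for the exchange algorithm again needs $\inf\rho>0$.

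### 2.2. Markov Chain Convergence

Let $P$ be a $\pi$-reversible kernel. Norms and inner products are taken with respect to $\pi$. Write $\nabla g(\theta,\theta')=g(\theta)-g(\theta')$ and
$$\mathcal E(g)=\langle g,(I-P)g\rangle=\frac12\iint(\nabla g)^2\,\pi(d\theta)P(\theta,d\theta'),\qquad {\rm Gap}(P)=\inf_g\frac{\mathcal E(g)}{{\rm Var}_\pi g}.$$
For a stationary chain $(\theta_i)$, put $A_nf=n^{-1}\sum_{i=1}^nf(\theta_i)$ and ${\rm MSE}_n(P,f)=\mathbb E(A_nf-\pi f)^2$. If $\pi f=0$ and $e_f$ is the spectral measure of $f$, then
$${\rm MSE}_n(P,f)=\int F_n\,de_f,\qquad F_n(t)=n^{-2}\sum_{i,j=1}^nt^{|i-j|}\ge0.$$

**Theorem 1 (Kipnis and Varadhan [7]).** *For $f\in L^2(\pi)$ with $\pi f=0$,*
$$\|f\|_{-1}^2:=\sup_{g\in L^2(\pi)}\{2\langle f,g\rangle-\mathcal E(g)\}=\int\frac{e_f(dt)}{1-t},$$
*and $\sigma^2(P,f):=\lim_n n\,{\rm MSE}_n(P,f)=2\|f\|_{-1}^2-\|f\|_2^2$. If this is finite and $\mathcal E$ vanishes only on constants, then $\sqrt n\,A_nf$ converges in law to $N(0,\sigma^2(P,f))$.*

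In particular, a bound $|\langle f,g\rangle|\le C\mathcal E(g)^{1/2}$ for all $g$ gives $\|f\|_{-1}\le C$.

Let $\bar P=(I+P)/2$ be the lazy chain. For centred $f$,
$${\rm MSE}_N(P,f)\le\frac2N\|f\|_{-1}^2,\qquad \langle f,\bar P^Nf\rangle\le\frac1N\|f\|_{-1}^2.\tag{2.1}$$
For the first bound, $NF_N(t)$ is at most $(1+t)/(1-t)$ when $t\ge0$, and at most $1$ when $t<0$. For the second, $(1-t)((1+t)/2)^N\le2/(eN)$.

We also have
$$F_n(t)\ge\frac1n\sum_{k<n}t^k\ge\frac1{1+n(1-t)},\qquad 0\le t\le1.\tag{2.2}$$
Indeed, each row of the double sum defining $F_n$ is at least $\sum_{k<n}t^k$, and $t^n\le1/(1+n(1-t))$.

The conductance of $P$ is
$$\Phi(P)=\inf_{0<\pi(A)\le1/2}\frac1{\pi(A)}\int_AP(\theta,A^c)\,\pi(d\theta).$$

**Theorem 2 (Lawler and Sokal [8]).** $\Phi(P)^2/2\le{\rm Gap}(P)\le2\Phi(P)$.

Thus $\Phi(P)>0$ exactly when $P$ is variance bounding, which is implied by geometric ergodicity [14]. Applying the definition of $\Phi(P)$ to the sets $\{g>t\}$ and $\{g<-t\}$, and integrating over $t>0$, gives
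$$\Phi(P)\,\|g\|_1\le\frac12\iint|\nabla g|\,\pi(d\theta)P(\theta,d\theta')\quad\text{if $0$ is a median of $g$.}\tag{2.3}$$

### 2.3. Notation

The two kernels are $P_{\rm MH}$ and $P_{\rm EX}$, with Dirichlet forms $\mathcal E_{\rm MH}$ and $\mathcal E_{\rm EX}$. From now on $\Phi=\Phi(P_{\rm MH})$, while $A_N$ and $\|\cdot\|_{-1}$ refer to $P_{\rm EX}$. We exclude the trivial case where $\pi$ is a point mass.

The stationary measures of accepted moves are
$$dQ=\frac{\min\{a\,p_\theta(x),\,a^*p_{\theta'}(x)\}}{m(x)}\,d\lambda,$$
$$dQ_{\rm EX}=\frac{\int\min\{a\,p_\theta(x)p_{\theta'}(w),\,a^*p_{\theta'}(x)p_\theta(w)\}\,\mu(dw)}{m(x)}\,d\lambda.$$
Both are symmetric. Off the diagonal they agree with $\pi(d\theta)P_{\rm MH}(\theta,d\theta')$ and $\pi(d\theta)P_{\rm EX}(\theta,d\theta')$ respectively. Since $\rho=\int\min\{p_\theta,p_{\theta'}\}\,d\mu$, we recover the inequality used in [17]:
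$$dQ_{\rm EX}\ge\rho\,dQ.\tag{2.4}$$

We write $\mathbb P_X$ and $\mathbb E_X$ for the prior predictive law $m(x)\mu(dx)$ and its expectation. "Almost every $x$" refers to this law. Equivalently, it means $\mu$-almost every $x$ at which the posterior exists, so such statements do not require the model to be correct. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

## 3. Theoretical results

### 3.1. Averaging the overlap over the data

For a symmetric measurable weight $\omega\ge1$ on $\Theta^2$, define
$$K_\omega(x)=\int\frac{\omega}{\rho}\,dQ,\qquad K(x)=\int\frac1\rho\,dQ.$$

**Lemma 1.** *For every model, proper prior and proposal,*
$$\mathbb E_XK_\omega\le2\iint\omega(\theta,\theta')\,\Pi(d\theta)q(\theta,d\theta').$$
*In particular $\mathbb E_XK\le2$. Hence $K(x)<\infty$ for almost every $x$, and $\mathbb P_X(K>2/\delta)\le\delta$.*

*Proof.* By Tonelli's theorem,
$$\mathbb E_XK_\omega\le\int\frac\omega\rho\left[\int\min\{a\,p_\theta(x),a^*p_{\theta'}(x)\}\,\mu(dx)\right]d\lambda .$$
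The bracket is at most $\max\{a,a^*\}\rho$. In particular, pairs with $\rho=0$ contribute nothing. So $\mathbb E_XK_\omega\le\int\omega(a+a^*)\,d\lambda$, which equals $2\int\omega a\,d\lambda$ by symmetry. ∎

**Remark 1 (proposals tuned on the data).** Theorems 3–5 below concern a single $x$ with $K(x)<\infty$, and hold however the proposal was chosen. For a data-dependent proposal $q_x$, Lemma 1 gives the following.

- If $q_x$ is selected from $J$ fixed proposals, then $\mathbb E_XK\le2J$.
- Suppose $q_x\le\Lambda(x)\bar q$ for a fixed kernel $\bar q$ and finite $\Lambda(x)$. Then $Q\le\Lambda(x)\bar Q$, so $K_\omega(x)\le\Lambda(x)\bar K_\omega(x)$, where bars refer to $\bar q$. All almost-everywhere statements therefore persist. Taking $\bar q$ to be a Cauchy random walk covers every nondegenerate Gaussian random walk, however its covariance depends on $x$.
- If $\mathbb P_X(\{x\})>0$, apply the lemma with $q=q_x$ held fixed. This gives $K(x)\le2/\mathbb P_X(\{x\})$ for every proposal.

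The next lemma is the only place where the proofs of our theorems use the exchange acceptance rule.

**Lemma 2.** *If $K_\omega(x)<\infty$, then for all $g\in L^2(\pi)$,*
$$\frac12\int\sqrt\omega\,|\nabla g|\,dQ\le\sqrt{K_\omega\,\mathcal E_{\rm EX}(g)/2}.$$

*Proof.* We have $\rho>0$ $Q$-almost everywhere. By Cauchy–Schwarz and (2.4),
$$\left(\int\sqrt\omega\,|\nabla g|\,dQ\right)^2\le K_\omega\int(\nabla g)^2\rho\,dQ\le2K_\omega\,\mathcal E_{\rm EX}(g).\qquad∎$$

### 3.2. Summary of main results

Lemma 2 bounds an $L^1$ gradient for one chain by an $L^2$ gradient for the other. It cannot yield a comparison of spectral gaps, since [17, Example 4] rules one out. It does answer two other questions.

- **Question 1.** How many exchange steps are needed to match $n$ MH steps? Order $n^2$ steps suffice (Theorems 3 and 4), and may be necessary (Example 2).
- **Question 2.** If geometric ergodicity is not inherited, is the CLT lost too? For almost every $x$, it survives for all bounded functions (Theorem 5). For random walks it also survives for polynomial growth, to the extent allowed by the moments of the prior (Theorem 6 and Example 3).

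### 3.3. Exchange chain convergence

#### 3.3.1. The slowdown is at most quadratic

We split a function in the range of $I-P_{\rm MH}$ into a part that is small in $L^1$ and a part that the exchange chain averages quickly.

**Lemma 3.** *Suppose $K=K(x)<\infty$. For $u\in L^2(\pi)$ and $M>0$, we can write $(I-P_{\rm MH})u=\varphi_1+\varphi_2$ with $\pi\varphi_1=\pi\varphi_2=0$ and*
$$\|\varphi_1\|_1\le\frac{\mathcal E_{\rm MH}(u)}{2M},\qquad\|\varphi_2\|_{-1}^2\le\frac{KM^2}2.$$

*Proof.* We have $(I-P_{\rm MH})u(\theta)=\int\nabla u(\theta,\theta')P_{\rm MH}(\theta,d\theta')$. Let $j=\max\{-M,\min\{M,\nabla u\}\}$, and put
$$\varphi_2(\theta)=\int j(\theta,\theta')P_{\rm MH}(\theta,d\theta'),\qquad\varphi_1=(I-P_{\rm MH})u-\varphi_2.$$
Since $|\nabla u-j|=(|\nabla u|-M)_+\le(\nabla u)^2/(4M)$, integration against $Q$ gives the first bound.

The function $j$ is antisymmetric, so $\langle\varphi_2,g\rangle=\frac12\int j\,\nabla g\,dQ$. Taking $g=1$ shows that $\varphi_2$, and hence $\varphi_1$, is centred. By Lemma 2, $|\langle\varphi_2,g\rangle|\le M\sqrt{K\mathcal E_{\rm EX}(g)/2}$, which gives the second bound. ∎

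**Theorem 3.** *Suppose $K=K(x)<\infty$. For every $f\in L^2(\pi)$ and all $n,N\ge1$, the stationary exchange chain satisfies*
$$\big(\mathbb E|A_Nf-\pi f|\big)^2\le\left(1+2n\sqrt{K/N}\right)\left({\rm MSE}_n(P_{\rm MH},f)+\frac{{\rm Var}_\pi f}n\right).$$
*The term ${\rm Var}_\pi f/n$ can be dropped if $P_{\rm MH}$ is a positive operator.*

With $\mathbb P_X$-probability at least $1-\delta$, the first factor is at most $3$ whenever $N\ge2n^2/\delta$. Positivity holds for Gaussian random walks and for independence proposals; see [17, Corollary 2].

*Proof.* Assume $\pi f=0$ and let $v=(I+n(I-P_{\rm MH}))^{-1}f$, so that
$$f=v+(I-P_{\rm MH})(nv).$$
Put $B^2=n\mathcal E_{\rm MH}(v)$, and let $e_f$ be the spectral measure of $f$ for $P_{\rm MH}$. Then
$$\|v\|_2^2+B^2=\langle f,v\rangle=\int\frac{e_f(dt)}{1+n(1-t)}\le{\rm MSE}_n(P_{\rm MH},f)+\frac{e_f([-1,0))}n.\tag{3.1}$$
Here we used (2.2) for $t\ge0$, and bounded the integrand by $1/n$ for $t<0$.

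Apply Lemma 3 to $u=nv$, for which $\mathcal E_{\rm MH}(u)=nB^2$. Stationarity and (2.1) give
$$\mathbb E|A_Nf|\le\|v\|_1+\|\varphi_1\|_1+\sqrt{2/N}\,\|\varphi_2\|_{-1}\le\|v\|_2+\frac{nB^2}{2M}+M\sqrt{K/N}.$$
The infimum of the right side over $M>0$ is $\|v\|_2+B\sqrt{2n}\,(K/N)^{1/4}$. By Cauchy–Schwarz, its square is at most $(1+2n\sqrt{K/N})(\|v\|_2^2+B^2)$. Now use (3.1). ∎

Letting $n\to\infty$ gives a rate that holds for every model.

**Corollary 1.** *If $K(x)<\infty$ and $f\in L^2(\pi)$ has $\sigma^2(P_{\rm MH},f)<\infty$, then*
$$\mathbb E|A_Nf-\pi f|\le\sqrt{2\big(\sigma^2(P_{\rm MH},f)+{\rm Var}_\pi f\big)}\;(K/N)^{1/4}.$$

The same splitting compares convergence in distribution.

**Theorem 4.** *Suppose $K=K(x)<\infty$. Let $\nu\ll\pi$ be an initial law with $\chi=\|d\nu/d\pi-1\|_2<\infty$. For all $n,N\ge1$,*
$$\|\nu\bar P_{\rm EX}^N-\pi\|_{\rm TV}\le\|\nu P_{\rm MH}^n-\pi\|_{\rm TV}+\chi\left(\frac{Kn^2}N\right)^{1/4}.$$

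*Proof.* Let $h=d\nu/d\pi-1$. For any reversible $P$ we have $\|\nu P^n-\pi\|_{\rm TV}=\frac12\|P^nh\|_1$. Put $u=\sum_{k<n}P_{\rm MH}^kh$. Then $h=P_{\rm MH}^nh+(I-P_{\rm MH})u$, and
$$\mathcal E_{\rm MH}(u)=\langle u,h-P_{\rm MH}^nh\rangle\le2n\chi^2.$$
Apply Lemma 3 to $u$. By (2.1),
$$\|\bar P_{\rm EX}^N\varphi_2\|_2^2=\langle\varphi_2,\bar P_{\rm EX}^{2N}\varphi_2\rangle\le\frac{KM^2}{4N}.$$
Since $\bar P_{\rm EX}$ is a contraction on $L^1(\pi)$,
$$\|\bar P_{\rm EX}^Nh\|_1\le\|P_{\rm MH}^nh\|_1+\frac{n\chi^2}M+\frac M2\sqrt{K/N}.$$
The infimum over $M$ of the sum of the last two terms is $\sqrt2\,\chi(Kn^2/N)^{1/4}$. Divide by two. ∎

The quadratic loss can occur for every data set at once.

**Example 2 (a parameter and a decoy).** Let the prior and the proposal be uniform on $\Theta=\{1,\dots,k\}$. Given $\theta$, let $x$ be uniform on the $k-1$ two-element subsets of $\Theta$ that contain $\theta$.

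If $x=\{i,j\}$, the posterior is uniform on $x$. The MH chain accepts the move from $i$ to $j$ whenever it is proposed. The exchange chain accepts it only if also $w=x$. Thus
$$P_{\rm MH}(i,j)=\frac1k,\qquad P_{\rm EX}(i,j)=\frac1{k(k-1)},\qquad\Phi=\frac1k,\qquad K=1.$$
Take $f(i)=1$, $f(j)=-1$ and $\nu=\delta_i$, so that $\chi=1$. The MH chain reaches any fixed accuracy, in either sense, in $O(k)$ steps. In $o(k^2)$ steps the exchange chain does not move at all, with probability tending to one. So the exponent two in Theorems 3 and 4 is optimal. For later use, note that
$$\sigma^2(P_{\rm MH},f)=k-1,\qquad\sigma^2(P_{\rm EX},f)=k^2-k-1.\tag{3.2}$$

If the proposal is instead uniform on $x$, the MH draws are independent, while the exchange chain needs order $k$ steps and $K=k/2$. So the quantitative bounds do require a restriction on how the proposal uses the data.

#### 3.3.2. A Central Limit Theorem for almost every data set

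Theorem 2 gives $\sigma^2(P_{\rm MH},f)\le4\,{\rm Var}_\pi f/\Phi^2$. For bounded functions, the exchange chain obeys a bound with the same power of the *same* conductance.

**Theorem 5.** *Suppose $K=K(x)<\infty$ and $\Phi>0$. In particular, $x$ may be almost any data set for which $P_{\rm MH}$ is geometrically ergodic. Then every bounded $f$ satisfies a $\sqrt N$-CLT under the stationary exchange chain, and*
$$\sigma^2(P_{\rm MH},f)\le\sigma^2(P_{\rm EX},f)\le\frac K{\Phi^2}\|f-\pi f\|_\infty^2-{\rm Var}_\pi f.\tag{3.3}$$
*Moreover, if $d\nu/d\pi\le D$, then*
$$\|\nu\bar P_{\rm EX}^N-\pi\|_{\rm TV}\le\frac{KD}{2\Phi^2N}.\tag{3.4}$$

*Proof.* Let $g\in L^2(\pi)$ have median $c$. By (2.3) for $P_{\rm MH}$ and Lemma 2,
$$\|g-c\|_1\le\Phi^{-1}\sqrt{K\mathcal E_{\rm EX}(g)/2}.$$
So $\mathcal E_{\rm EX}$ vanishes only on constants. If $f$ is bounded and centred, then $|\langle f,g\rangle|\le\|f\|_\infty\|g-c\|_1$. Therefore
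$$\|f\|_{-1}^2\le\frac{K\|f\|_\infty^2}{2\Phi^2}.\tag{3.5}$$
Theorem 1 gives the CLT and the upper bound in (3.3). The lower bound is Peskun's ordering.

For (3.4), let $h=d\nu/d\pi-1$ and $f=\mathbf 1_A-\pi(A)$. Then $\|h\|_\infty\le D$ and $\|f\|_\infty\le1$. The operator $\bar P_{\rm EX}^N$ is positive, so Cauchy–Schwarz and (2.1) give
$$|\nu\bar P_{\rm EX}^N(A)-\pi(A)|=|\langle h,\bar P_{\rm EX}^Nf\rangle|\le N^{-1}\|h\|_{-1}\|f\|_{-1}.$$
Apply (3.5) to both factors. ∎

In Example 2 the upper bound in (3.3) is $k^2-1$. By (3.2), the constant multiplying $K/\Phi^2$ cannot be improved.

For unbounded functions, the relevant moments are those of the prior.

**Theorem 6.** *Let $\Theta=\mathbb R^d$, and let the proposal be $\theta'=\theta+\xi$, where $\xi$ has any fixed law. Suppose $\int|\theta|^{2r}\Pi(d\theta)<\infty$ for some $r>0$. Then, for almost every $x$ with $\Phi>0$, every $f$ with $\sup_\theta|f(\theta)|/(1+|\theta|)^r<\infty$ has $\sigma^2(P_{\rm EX},f)<\infty$ and satisfies a $\sqrt N$-CLT under the stationary exchange chain.*

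*Proof.* Let $\omega=(1+\min\{|\theta|,|\theta'|\})^{2r}$. By Lemma 1, $\mathbb E_XK_\omega<\infty$. Also $\mathbb E_X\pi(|\theta|^{2r})=\Pi(|\theta|^{2r})<\infty$. Fix $x$ such that $K_\omega(x)$ and $\pi(|\theta|^{2r})$ are finite and $\Phi>0$.

For $R\ge1$ put $W(\theta)=(R+|\theta|)^r$, which belongs to $L^2(\pi)$. We have $W(\theta+\xi)\ge(1-|\xi|/R)_+^r\,W(\theta)$. By dominated convergence, we can choose $R$ so large that
$$\int\big(W(\theta)-W(\theta')\big)_+\,q(\theta,d\theta')\le\frac\Phi2W(\theta)\quad\text{for all }\theta.\tag{3.6}$$

Let $g\in L^2(\pi)$ have median $0$. Then $gW$ is integrable and also has median $0$. Writing primes for evaluation at $\theta'$,
$$|\nabla(gW)|\le\min\{W,W'\}\,|\nabla g|+|g|(W-W')_++|g'|(W'-W)_+ .$$
Apply (2.3) to $gW$. For the first term on the right, use $\min\{W,W'\}\le R^r\sqrt\omega$ and Lemma 2. For the other two, use the symmetry of $Q$, the bound $Q\le\pi(d\theta)q(\theta,d\theta')$, and (3.6). This gives
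$$\Phi\|gW\|_1\le R^r\sqrt{K_\omega\mathcal E_{\rm EX}(g)/2}+\frac\Phi2\|gW\|_1 .$$

Choose $C$ with $|f-\pi f|\le CW$. Then
$$|\langle f-\pi f,g\rangle|\le\frac{2CR^r}\Phi\sqrt{K_\omega\mathcal E_{\rm EX}(g)/2}.$$
Neither side changes when a constant is added to $g$, so $\|f-\pi f\|_{-1}<\infty$. Since $K\le K_\omega$, the proof of Theorem 5 shows that $\mathcal E_{\rm EX}$ vanishes only on constants. Theorem 1 now applies. ∎

One family of models shows that the remaining features of these theorems are necessary. It is modelled on the geometric ABC example of [10, Section 4.2].

**Example 3 (erasures).** Let $\Pi(k)\propto(k+1)^{-s}$ on $\{0,1,\dots\}$, with $s\ge0$. Propose steps $\pm1$ with equal probability, rejecting the value $-1$. Given $\theta=k$, the observation is a symbol $*$ with probability $\ell_k$, and is $k$ otherwise. Assume that $\ell_k>0$ is decreasing and that $x=*$ is observed.

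Then $\pi_k\propto\Pi(k)\ell_k$, and an exchange move can be accepted only if $w=*$. Considering downward moves gives
$$Q(k-1,k)=\frac{\pi_k}2,\qquad Q_{\rm EX}(k-1,k)=\frac{\pi_k\ell_{k-1}}2.$$
For $f\in L^2(\pi)$ put $G_k=\sum_{j\ge k}(f(j)-\pi f)\pi_j$. If $g$ is eventually constant, then $\langle f-\pi f,g\rangle=\sum_{k\ge1}G_k\,(g(k)-g(k-1))$. Such $g$ are dense in $L^2(\pi)$, so optimizing their increments in Theorem 1 yields
$$\|f-\pi f\|_{-1}^2=\sum_{k\ge1}\frac{G_k^2}{Q_{\rm EX}(k-1,k)}.\tag{3.7}$$
The same formula holds for the MH chain, with $Q$ in place of $Q_{\rm EX}$.

In (a)–(d), take $\ell_k=2^{-k-1}$. Then $\pi([k,\infty))\le2\pi_k$. Splitting whichever of $A$ and $A^c$ omits $0$ into maximal intervals shows that $\Phi\ge1/4$. The MH chain holds with probability at least $1/4$, so it is geometrically ergodic.

*(a) The assumptions on the prior are sharp.* For $f(k)=k^r$ we have $G_k\ge k^r\pi_k/2$ for large $k$. The terms of (3.7) are then at least $c\,k^{2r-s}$. So $\sigma^2(P_{\rm EX},f)=\infty$ whenever the prior lacks a moment of order $2r$, although the posterior has all moments.

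For $f=\mathbf 1_{\{k\ge1\}}$ we have $G_k\ge\pi_0\pi_k$. This bounded function has infinite asymptotic variance when the prior is improper, that is, when $s\le1$.

*(b) The exponent $1/4$ in Corollary 1 is sharp.* Take $s=2$ and $f(j)=2^{j/2}$, which is in $L^2(\pi)$. Given $N\ge2$, let $k=\lceil\log_4N\rceil+3$. Let $V$ be the event that the stationary exchange chain visits $[k,\infty)$ in its first $N$ states. Since $\pi_k\le2^{-k}$,
$$\mathbb P(V)\le2\pi_k+NQ_{\rm EX}(k-1,k)\le1/2.$$

Write $f=f_1+f_2$ with $f_1=\min\{f,f(k-1)\}$. The chain is stochastically monotone, so its path is a nondecreasing function of independent uniform variables. Harris's inequality gives ${\rm Cov}(A_Nf_1,\mathbf 1_V)\ge0$. Since $A_Nf_2$ vanishes off $V$,
$$\mathbb E|A_Nf-\pi f|\ge{\rm Cov}(A_Nf,\mathbf 1_V)\ge(1-\mathbb P(V))\,\pi f_2\ge c\,2^{k/2}\pi_k\ge\frac{c'N^{-1/4}}{(\log N)^2}.$$

*(c) A warm start is needed.* Take $s=2$. Started at $k$, the MH chain mixes in $O(\log(1/\pi_k))=O(k)$ steps. The exchange chain leaves $k$ with probability at most $2^{-k}$ per step. So the dependence on $\chi$ and $D$ in Theorems 4 and 5 cannot be made logarithmic.

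The same estimate, applied to $f=\mathbf 1_{\{k\}}$ with $k\to\infty$, shows that the left side of Theorem 3 cannot be replaced by the mean square error.

*(d) The exceptional null set can be nonempty.* Take $s=2$. Replace $*$ by the interval $[0,1]$ with Lebesgue measure, and put $p_k(w)=2^{-k-1}(1-2^kw)_+$ there. The remaining mass stays on the symbol $k$. These densities are continuous in $w$.

At $x=0\in[0,1]$, the posterior and the MH chain are unchanged. An exchange move now requires $w\in[0,1]$, so $Q_{\rm EX}(k-1,k)\le4^{-k}\pi_k/2$. Hence (3.7) diverges for $f=\mathbf 1_{\{k\ge1\}}$.

*(e) A CLT for the MH chain is not enough.* Take $s=2$ and $\ell_k=(k+2)^{-2}$, so that $\pi_k\asymp k^{-4}$. For bounded $f$ we have $|G_k|=O(k^{-3})$, and the MH version of (3.7) converges. For $f=\mathbf 1_{\{k\ge1\}}$ we have $G_k^2\asymp k^{-6}\asymp Q_{\rm EX}(k-1,k)$, and (3.7) diverges. Thus $\Phi>0$ cannot be weakened to finiteness of $\sigma^2(P_{\rm MH},f)$ for all bounded $f$.

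### 3.4. Practical applications: discrete models, log-concave posteriors, and starting from the prior

**Example 4 (discrete data).** Let $\mathcal X$ be countable, as for Ising, Potts and random graph models. The parameter may enter in any way and have any dimension. By Remark 1, $K(x)<\infty$ for every proper prior, every proposal and every $x$ with $m(x)>0$. So variance bounding of the MH chain always gives a CLT for bounded functions of the exchange chain. With a random-walk proposal and a Gaussian prior, Theorem 6 gives a CLT for every polynomial.

**Example 5 (the exponential model of [17]).** In [17, Example 4], $p_\theta(x)=\theta e^{-\theta x}$, the prior is ${\rm Exp}(1)$, and the proposal is the posterior ${\rm Gamma}(2,x+1)$. The MH draws are independent, but the exchange chain is not geometrically ergodic.

The proposal density is at most $(x+1)^2$ times the ${\rm Gamma}(2,1)$ density, so Remark 1 applies. The function $m(x)\bar K(x)$ is integrable, and it is nonincreasing because each $p_\theta(x)$ is. It is therefore finite for all $x>0$. By Theorem 5, this chain satisfies a CLT for every bounded function and every $x>0$.

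The bounds of Theorem 5 are of order $1/{\rm Gap}(P_{\rm MH})$ whenever the lower bound in Theorem 2 has the right order. This is the case for well-tuned random walks on log-concave posteriors.

**Corollary 2.** *Let $q(\theta,\cdot)=N(\theta,\tau^2I_d)$ and $K(x)<\infty$. Suppose that the posterior at $x$ has a positive log-concave density, and that the MH chain accepts with probability at least $\alpha>0$ from every point. Then, for a universal constant $C$ and all bounded $f$,*
$$\sigma^2(P_{\rm EX},f)\le\frac{C\,K(x)}{\alpha^4\,{\rm Gap}(P_{\rm MH})}\,\|f-\pi f\|_\infty^2 .$$

*Proof.* Let $\psi$ be the Euclidean Cheeger constant of $\pi$. Let $\lambda_1$ be the infimum of $\pi(|Dg|^2)/{\rm Var}_\pi g$ over smooth $g$, where $Dg$ is the Euclidean gradient. We use two known estimates. The close coupling bound and Corollary 16 of [4] give
$$\Phi\ge\frac\alpha8\min\left\{1,\frac{\alpha\tau\psi}2\right\}.$$
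For log-concave measures, $\lambda_1\le C'\psi^2$ with $C'$ universal [9, 11].

By log-concavity, $\min\{\pi(\theta),\pi(\theta+\xi)\}\le\pi(\theta+t\xi)$ for $0\le t\le1$. With $\xi\sim N(0,\tau^2I_d)$, it follows that
$$\mathcal E_{\rm MH}(g)\le\frac12\,\mathbb E\int_0^1\!\!\int\pi(\theta+t\xi)\big(\xi\cdot Dg(\theta+t\xi)\big)^2\,d\theta\,dt=\frac{\tau^2}2\,\pi(|Dg|^2).$$
Hence ${\rm Gap}(P_{\rm MH})\le\min\{2,\,C'\tau^2\psi^2/2\}\le C\Phi^2/\alpha^4$. Apply Theorem 5. ∎

For example, suppose $-\log\pi$ is $L$-smooth and strongly convex with condition number $\kappa$, and $\tau^2=1/(Ld)$. By [4], $\alpha\ge c$ and ${\rm Gap}(P_{\rm MH})\ge c/(\kappa d)$. The exchange chain then has asymptotic variance $O(K(x)\kappa d)$ for functions bounded by one. Regularity is required only of the posterior at the observed data set.

Finally, for independent observations the warm start can be produced by adding the observations one at a time.

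**Corollary 3.** *Let $y_1,\dots,y_T$ be i.i.d. given $\theta$, with single-observation densities satisfying $p_\theta(y)\le D\,p_{\theta'}(y)$ for all $\theta,\theta',y$. Draw $\theta$ from the prior. For $k=1,\dots,T$, run $N$ lazy exchange steps for the data $y_1,\dots,y_k$, with a fixed proposal $q_k$. Let $\Phi_*$ be the smallest conductance of the $T$ corresponding MH chains. With $\mathbb P_X$-probability at least $1-\delta$, the law of the output is within total variation distance $DT/(\delta\Phi_*^2N)$ of the full posterior.*

*Proof.* Let $\pi^{(k)}$ be the posterior given $y_1,\dots,y_k$, with $\pi^{(0)}=\Pi$. Let $K^{(k)}$ be the corresponding value of $K$. Then
$$\frac{d\pi^{(k-1)}}{d\pi^{(k)}}(\theta)=\frac{\int p_{\theta'}(y_k)\,\pi^{(k-1)}(d\theta')}{p_\theta(y_k)}\le D.$$
Markov kernels contract total variation. By the triangle inequality and (3.4), the final error is at most $D\sum_kK^{(k)}/(2\Phi_*^2N)$. By Lemma 1 and Markov's inequality, $\sum_kK^{(k)}\le2T/\delta$ with probability at least $1-\delta$. ∎

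So polynomial conductance of the ideal chains gives a polynomial number of exchange steps. By contrast, $\inf\rho$ is exponentially small in $T$ as soon as the model contains two distinct distributions.

## 4. Conclusion

The exchange algorithm can be slow on moves between parameters that synthetic data easily distinguish. Typical observed data distinguish the same parameters, so the ideal chain seldom makes those moves either. Lemma 1 makes this precise for all models. It implies that the slowdown is at most quadratic, and that the CLT for bounded functions survives the loss of geometric ergodicity.

Two limitations remain. First, the numerical bound on $K$ is under the prior predictive law. For a misspecified model we obtain finiteness of $K$, but no bound on its size. Second, a proposal covariance fitted to the data preserves the CLTs, but the factor $\Lambda(x)$ of Remark 1 may be large in high dimension. Example 2 shows that some loss from tuning is unavoidable in general. It would be useful to know which tuning rules keep $K$ bounded.
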